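# ON THE AFFINE-SCALING ALGORITHM WITH THE BEST POSSIBLE STEP SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast the primal affine-scaling algorithm can be made by the choice of its step sizes alone. We consider linear programs in $n$ variables whose feasible region is a polytope of dimension $d$ with no edge on which the objective is constant. Primal degeneracy is allowed. We prove that from every interior point there exist step sizes leading exactly to the optimal vertex in $n^{O(\log n)}$ iterations, whatever the data. We also determine the worst case, over generic starting points, up to an additive term $d+1$. It is a combinatorial quantity $\rho$, the number of pivots the simplex method needs if several improving variables may enter at once. Hence polynomially many iterations always suffice if and only if $\rho$ is polynomially bounded, and a superpolynomial lower bound valid for all step sizes would refute the monotone polynomial Hirsch conjecture. Our upper bounds are existence results. For nondegenerate problems and almost every starting point, we give explicit step sizes that follow any prescribed simplex path.

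**Keywords:** Affine-scaling algorithm, step size, linear programming, monotone diameter, interior-point methods

**AMS Subject Classification:** 90C05, 90C51, 90C60, 52B05

# 1 Introduction

Consider the linear programming (LP) problem

$$(P)\qquad \min\ \{c^Tx \ :\ Ax=b,\ x\ge 0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$ and $d:=n-m\ge1$. We denote the feasible region by $\mathcal F$. An *interior point* is a feasible $x$ with $x>0$. Throughout the paper we assume the following.

**(A1)** $\mathcal F$ is bounded and has an interior point.

**(A2)** The objective function is not constant on any edge of $\mathcal F$.

Assumption (A2) is customary in the study of monotone paths, and an arbitrarily small perturbation of $c$ enforces it. It implies that $(P)$ has a unique optimal solution $x^*$ and that $c^Tx$ has a unique maximizer on each face. We call this maximizer the *top* of the face. The vertices of $\mathcal F$ may be degenerate.

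Write $X:=\mathrm{Diag}(x)$, let $e$ be the all-ones vector, and let $P_{AX}$ be the orthogonal projector onto the null space $\mathcal N(AX)$. Given an interior point $x^0$ and $\epsilon>0$, the affine-scaling algorithm of Dikin [9], rediscovered in [3, 27], is:

$k:=0$;
WHILE $c^T(x^k-x^*)\ge\epsilon$ DO
  $u(x^k):=X_kP_{AX_k}X_kc$;
  choose $\alpha_k>0$ such that $x^k-\alpha_ku(x^k)>0$;
  $x^{k+1}:=x^k-\alpha_ku(x^k)$; $k:=k+1$;
END{WHILE};

A *run* is any finite sequence of iterates obtained in this way. Let $K(x^0)$ be the least $K$ for which there are a run $x^0,\dots,x^{K-1}$ and $\alpha>0$ with $x^{K-1}-\alpha u(x^{K-1})=x^*$. By shortening the last step, we then reach any accuracy $\epsilon>0$ in $K(x^0)$ iterations.

The step size is the only freedom in this algorithm. Moving two thirds of the way to the boundary gives convergence (Tsuchiya and Muramatsu [26]), while the fraction $0.999$ can fail (Mascarenhas [15]). The linear convergence estimates of Tseng and Luo [25] involve constants that depend on the data. Polynomial bounds are known for variants that change the direction, such as [17, 20]. For the original method, Megiddo and Shub [16] showed that the continuous trajectories can pass near all vertices of a Klee–Minty cube, and it has long been believed not to be polynomial (see [20]). Lara, Gonzaga and Tunçel [14] record the question of whether some scheme for choosing the step sizes makes it polynomial, the interior starting point being given.

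We show that the number of iterations in this question is governed by the combinatorics of $\mathcal F$. For distinct vertices $v,w$, call the move from $v$ to $w$ a *block pivot* if $v$ is the top of the smallest face containing both. At a nondegenerate $v$, this means that every nonbasic variable which is positive at $w$ has a negative reduced cost. Let $\rho(v)$ be the least number of block pivots leading from $v$ to $x^*$, and let

$$\rho=\rho(\mathcal F,c):=\max_v\rho(v).$$

A move along an improving edge is a block pivot. So $\rho$ is at most the *monotone diameter*, the largest number of improving edges needed to go from a vertex to $x^*$. The monotone polynomial Hirsch conjecture, which is open [6], asserts that the monotone diameter is bounded by a polynomial in the number of facets.

Under (A1) and (A2) we prove the following.

- For every interior point, $K(x^0)\le 2n^{1+\log_2d}+2d+1$ (Theorem 5.2).
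- For every interior point outside a proper algebraic subset, $K(x^0)\le\rho+d+1$ (Theorem 4.1). On a Klee–Minty cube this is at most $2d+1$.
- On a nonempty open set of interior points, no step sizes reach a certain fixed accuracy in fewer than $\rho$ iterations (Theorem 6.1). For rational data, the accuracy and the starting point can have polynomial size.

We know of no earlier bound for this algorithm, valid from an arbitrary starting point, that is subexponential in the size of the data. Our results rule out an exponential lower bound valid for all step sizes. They also reduce the existence of polynomially short runs exactly to a question about $\rho$ (Theorem 7.1). We do not decide that question. Our steps may come extremely close to the boundary, and we do not claim that they can be computed efficiently in general.

The starting point of our work is the observation in [14, Lemma 4.1] that every improving minimal linear dependence, in particular every improving edge, is a limit of affine-scaling directions. There the scaling is arbitrary. We show that the step sizes alone can produce the scaling that an edge requires. A step that nearly reaches the boundary can leave the blocking variable at any tiny value, and this value later decides when the variable grows again. After $d$ such steps, the whole scaling near a vertex is under control.

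There are other links between the simplex method and continuous methods. Stone and Tovey [22] express the simplex method through reweighted least squares, with weights chosen for that purpose. Allamigeon et al. [2] design a path-following method that is never much slower than the shadow-vertex rule. Disser and Mosis [10] simulate simplex runs by Wolfe's method on a transformed instance. Here neither the algorithm nor the instance is modified.

In Section 2 we extend the affine-scaling direction to the boundary. In Section 3 we invert a step and use this to perform block pivots. Section 4 treats the first $d$ iterations from a generic point. In Section 5 we show that the iterates reachable from any interior point are Zariski dense in an affine section of $\mathcal F$, which settles the remaining starting points. The lower bound is proved in Section 6. Section 7 contains the equivalence mentioned above and the explicit step sizes.

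# 2 The affine-scaling direction on the boundary

Let $\Lambda:=\{x:Ax=b\}$, and let $\Omega$ be the set of vectors in $\mathbb R^n$ with no zero entry. For any $x\in\mathbb R^n$, put

$$L(x):=\{g\in\mathcal N(A):\operatorname{supp}g\subseteq\operatorname{supp}x\}.$$

Define $u(x)$ as the minimizer over $L(x)$ of $-c^Tg+\frac12\sum_{i\in\operatorname{supp}x}g_i^2/x_i^2$. It is characterized by

$$u(x)=X^2s,\qquad s\in c+\mathcal R(A^T),\qquad Au(x)=0.\tag{1}$$

For $x>0$ this is the direction used in the algorithm. We write $T_\alpha(x):=x-\alpha u(x)$.

Note that $u(x)=0$ if and only if $c\perp L(x)$. By (A2), the zeros of $u$ in $\mathcal F$ are exactly the vertices. Each face $G$ is the feasible region of an LP problem in the variables that do not vanish on $G$. That problem satisfies (A1) and (A2), and its affine-scaling direction is $u$. On the relative interior $G^\circ$, the map $u$ is rational with a nonvanishing denominator.

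For $x\in\Omega$ the vector $s$ in (1) is

$$s(x)=Q(x)c,\qquad Q(x):=I-A^T(AX^2A^T)^{-1}AX^2.$$

The supremum $\bar\chi(A)$ of $\|I-Q(x)\|$ over $\Omega$ is finite; it equals the maximum of $\|A_J^{-1}A\|$ over all bases $J$ (see [21, 24] and [14, Lemma 2.2]). Hence

$$\|s(x)\|\le M:=(1+\bar\chi(A))\|c\|.$$

Let $x$ be an interior point, $s:=s(x)$, $h:=Xs$ and $y:=T_\alpha(x)$. For every $z\in\Lambda$,

$$c^T(x-y)=\alpha\|h\|^2,\qquad z^Ts=c^T(z-x)+e^Th.\tag{2}$$

If moreover $y>0$, then

$$\alpha s_i=\frac{x_i-y_i}{x_i^2}\le\min\left\{\frac1{x_i},\ \frac1{y_i}-\frac1{x_i}\right\}.\tag{3}$$

The second bound in (3) is a discrete form of the known fact that the continuous trajectories are straight lines in Legendre coordinates [1, 4].

The next lemma goes back to Megiddo and Shub [16]. We prove the form that we need, which holds for any $A$ and $c$.

**Lemma 2.1** *The map $u$ is continuously differentiable on $\mathbb R^n$, and $|u_i(x)|\le Mx_i^2$. For every $z$, the range of the Jacobian $Du(z)$ lies in $L(z)$.*

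**Proof.** Let $x\to z$ with $x\in\Omega$. The vectors $s(x)$ are bounded, and each of their limit points satisfies (1) at $z$. Thus $u(x)\to u(z)$. Since $\Omega$ is dense, $u$ is continuous, and the bound on $u_i$ holds everywhere.

The matrix $Q(x)^T$ projects onto $\mathcal N(A)$ along $X^2\mathcal R(A^T)$. Differentiating (1) on $\Omega$, we find that the $j$th column of $Du(x)$ is $2x_js_j(x)Q(x)^Te_j$. If $z_j=0$, this column tends to zero. If $z_j\ne0$, then $x_js_j(x)=u_j(x)/x_j$ converges. So does $Q(x)^Te_j=x_j^{-2}X^2Q(x)e_j$, because $X^2Q(x)e_j$ is the affine-scaling direction for the cost vector $e_j$. Hence $Du$ extends continuously to $\mathbb R^n$. Integrating along segments with ends in $\Omega$ and passing to the limit shows that this extension is the Jacobian of $u$.

Finally, $A\,Du=0$, and the bound $|u_i(x)|\le Mx_i^2$ shows that row $i$ of $Du(z)$ vanishes when $z_i=0$. □

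# 3 Inverting an affine-scaling step

For $y\in\Lambda$ and $\alpha>0$, define on the interior points

$$\Phi_{y,\alpha}(x):=\sum_{i=1}^n\left(\log x_i+\frac{y_i}{x_i}\right)-\alpha c^Tx.$$

For $y>0$ the sum is, up to a constant, the Bregman distance of the logarithmic barrier, familiar from proximal methods [23]. Here the unknown is its second argument.

**Lemma 3.1** *If an interior point $x$ is a critical point of $\Phi_{y,\alpha}$ on $\Lambda$, then $T_\alpha(x)=y$.*

**Proof.** Criticality means that $X^{-2}(x-y)-\alpha c\in\mathcal R(A^T)$. Since also $A(x-y)=0$, the vector $(x-y)/\alpha$ satisfies (1). □

The following result is the main tool for the upper bounds. It uses neither (A2) nor the boundedness of $\mathcal F$.

**Lemma 3.2** *Let $v,w\in\mathcal F$, and suppose that $v$ is the unique maximizer of $c^Tx$ on the smallest face containing $v$ and $w$. For every $r>0$ there is $\alpha>0$ such that each interior point $y$ sufficiently close to $w$ equals $T_\alpha(x)$ for some interior point $x$ with $\|x-v\|<r$.*

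**Proof.** Let $B:=\operatorname{supp}v$, and let $N$ be the complement of $B\cup\operatorname{supp}w$. The face in the statement is $\{x\in\mathcal F:x_N=0\}$. Decrease $r$ so that $x_B\ge v_B/2$ on the closed ball $U$ of radius $r$ about $v$. We consider only interior points $y$ with $\|y-w\|\le1$.

Put $\phi(t):=t-\log t-1\ge0$. Up to an additive constant, $\Phi_{y,\alpha}$ equals

$$f(x):=\sum_{i\notin B}\phi(y_i/x_i)+\sum_{i\in B}\left(\log x_i+\frac{y_i}{x_i}\right)+\alpha c^T(v-x).$$

On $U$ the second sum is bounded in absolute value by a constant $C$ independent of $y$. Also, $f(x)\to\infty$ when some $x_i\to0$. So $f$ attains its minimum over the interior points in $U$. By Lemma 3.1, it suffices to show that no minimizer satisfies $\|x-v\|=r$.

By compactness there are $\eta,\delta>0$ such that $c^T(v-x)\ge2\eta$ whenever $x\in\mathcal F$, $\|x-v\|=r$ and $x_N\le\delta e$. Fix $t\in(0,1)$ so small that, for all the $y$ considered, the point $\tilde x:=v+t(y-v)$ lies in $U$ and $c^T(v-\tilde x)\le\eta$. Then

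$$f(\tilde x)\le n\phi(1/t)+C+\alpha\eta.$$

Fix $\alpha$ with $\alpha\eta>n\phi(1/t)+2C$, and let $x$ be an interior point with $\|x-v\|=r$. If $x_N\le\delta e$, then $f(x)\ge2\alpha\eta-C>f(\tilde x)$. Otherwise $x_i>\delta$ for some $i\in N$, and

$$f(x)\ge\log(\delta/y_i)-1-C-\alpha\|c\|r.$$

As $w_N=0$, this exceeds $f(\tilde x)$ for all $y$ sufficiently close to $w$. □

**Lemma 3.3** *For every $r>0$ there are an interior point $x$ with $\|x-x^*\|<r$ and $\alpha>0$ such that $T_\alpha(x)=x^*$.*

**Proof.** Let $U$ be the closed ball of radius $r$ about $x^*$, with $r$ so small that the positive entries of $x^*$ stay bounded away from zero on $U$. Write $\Phi_{x^*,\alpha}(x)=\psi(x)-\alpha c^Tx$. On the interior points in $U$, the function $\psi$ is bounded above and tends to $-\infty$ when some $x_i\to0$. So $\Phi_{x^*,\alpha}$ has a maximizer there.

There is $\eta>0$ with $c^T(x-x^*)\ge2\eta$ for all feasible $x$ on the boundary of $U$. Fix an interior point $\tilde x\in U$ with $c^T(\tilde x-x^*)\le\eta$. For large $\alpha$, the value at $\tilde x$ exceeds all values on the boundary of $U$. The maximizer is then a critical point, and Lemma 3.1 applies. □

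Fix $x^0$, and let $\mathcal X_k$ be the set of points $x^k$ over all runs from $x^0$. We say that $z\in\mathcal F$ is *covered at time $k$* if $\mathcal X_k$ contains all interior points in some neighbourhood of $z$.

**Theorem 3.1** *If a vertex $v$ is covered at time $k$, then $K(x^0)\le k+\rho(v)+1$.*

**Proof.** If the move from $v$ to $w$ is a block pivot, then $w$ is covered at time $k+1$ by Lemma 3.2. So $x^*$ is covered at time $k+\rho(v)$, and Lemma 3.3 supplies the last step. □

# 4 Reaching the first vertex

For $z\in\mathcal F$ that is not a vertex, let $E(z)$ be the last feasible point of the ray $\{T_\alpha(z):\alpha\ge0\}$. It lies on a proper face of the smallest face containing $z$. Call an interior point $x^0$ *regular* if, for $k=0,\dots,d$, the point

$$z^k:=E^k(x^0)$$

is defined and lies in the relative interior of a face of dimension $d-k$.

**Lemma 4.1** *If $x^0$ is regular, then the vertex $z^d$ is covered at time $d$.*

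**Proof.** Write $z^{k+1}=T_{\bar\alpha_k}(z^k)$ and $L_k:=L(z^k)$. Then $L_0\supset L_1\supset\dots\supset L_d=\{0\}$ and $u(z^k)\in L_k\setminus L_{k+1}$. Consider the $C^1$ map from $\mathbb R^d$ to $\Lambda$ given by

$$(\alpha_0,\dots,\alpha_{d-1})\mapsto x^d:=T_{\alpha_{d-1}}\circ\dots\circ T_{\alpha_0}(x^0).$$

Its partial derivative with respect to $\alpha_k$ at $\bar\alpha$ is

$$-\left(I-\bar\alpha_{d-1}Du(z^{d-1})\right)\cdots\left(I-\bar\alpha_{k+1}Du(z^{k+1})\right)u(z^k).$$

By Lemma 2.1, this is congruent to $-u(z^k)$ modulo $L_{k+1}$. The $d$ partial derivatives are therefore linearly independent. By the inverse function theorem, the map sends each neighbourhood of $\bar\alpha$ onto a neighbourhood of $z^d$ in $\Lambda$.

It remains to check that $x^d>0$ implies $x^k>0$ for all $k$, when $\alpha$ is close to $\bar\alpha$. If $z_i^k>0$, then $x_i^k>0$ by continuity. If $z_i^k=0$, then $x_i^j$ is small for all $j\ge k$, so that

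$$|x_i^{j+1}-x_i^j|\le\alpha_jM(x_i^j)^2\le|x_i^j|/2.$$

Hence $x_i^k$ has the same sign as $x_i^d$. □

To show that almost every point is regular, we need many lines of the algorithm that pass close to a given vertex. We find them in a suitable orthant, which need not be the nonnegative one.

**Lemma 4.2** *Let $v$ be a vertex. There is a nonempty open set $O\subseteq\Lambda$ such that every $y\in O$ can be written as $T_\alpha(x)$ with $\alpha>0$ and with $x\in\Lambda\cap\Omega$ arbitrarily close to $v$.*

**Proof.** Let $B:=\operatorname{supp}v$ and let $N$ be its complement. The map $g\mapsto g_N$ is a bijection of $\mathcal N(A)$ onto a subspace $S\subseteq\mathbb R^N$. So there is $\hat c$ with $c^Tg=\hat c^Tg_N$ on $\mathcal N(A)$. Let $\hat u$ be the affine-scaling direction for the subspace $S$ and the cost vector $\hat c$.

For each $j\in N$, some edge at $v$ has a direction $g$ with $g_j>0$. The vectors of $S$ supported in $\operatorname{supp}g_N$ are the multiples of $g_N$, and $\hat c^Tg_N\ne0$ by (A2). Hence $\hat u(g_N)$ is a nonzero multiple of $g_N$, and $\hat u_j$ is not identically zero. Now $\hat u$ is continuous, and it is rational on the vectors without zero entries. So there is such a vector $q$ for which $\hat u(q)$ has no zero entry. By (1), $\hat u_j(q)=q_j^2\hat s_j$ with $\hat s\in\hat c+S^\perp$. Consider

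$$\mathcal F':=\{x\in\Lambda:\ x_B\ge0,\ \ \hat s_jx_j\le0\text{ for all }j\in N\}.$$

On $\mathcal F'$ we have $c^T(x-v)=\hat s^Tx_N$, which is negative unless $x=v$. Moreover, if $g\in\mathcal N(A)$ has $g_N=\hat u(q)$, then $v-tg\in\mathcal F'\cap\Omega$ for small $t>0$.

Changing the signs of some variables puts $\mathcal F'$ in standard form, and this change commutes with $T_\alpha$. Take $O:=\mathcal F'\cap\Omega$ and apply Lemma 3.2 to $\mathcal F'$ with $w:=y$. □

**Lemma 4.3** *The interior points that are not regular lie in a proper algebraic subset of $\Lambda$.*

**Proof.** We use induction on the dimension, a vertex being regular in itself. For each $i$ such that $x_i$ vanishes somewhere on $\mathcal F$, let $H_i:=\{x\in\Lambda:x_i=0\}$, a hyperplane of $\Lambda$. By induction, there is a nonzero polynomial $p_i$ on $H_i$ that vanishes on all of $\mathcal F\cap H_i$, except possibly at regular points of a facet.

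If an interior point $x$ is not regular, then $p_i(E_i(x))=0$ for some $i$ with $u_i(x)\ne0$, where

$$E_i(x):=x-\frac{x_i}{u_i(x)}u(x).$$

One rational formula gives $u$ on all of $\Omega$. So it suffices to find, for each $i$, a point $x\in\Lambda\cap\Omega$ with $u_i(x)\ne0$ and $p_i(E_i(x))\ne0$.

Choose a vertex $v$ with $v_i>0$, and let $O$ be as in Lemma 4.2. For $y\in O$ with $y_i\ne v_i$, the line through $v$ and $y$ meets $H_i$ at a point $\pi(y)$. Since $v\notin H_i$, these points fill a nonempty open subset of $H_i$. Pick $y$ with $p_i(\pi(y))\ne0$, and write $y=T_\alpha(x)$ with $x$ close to $v$. Then $u_i(x)\ne0$, and $E_i(x)$ is the point where the line through $x$ and $y$ meets $H_i$. This point tends to $\pi(y)$ as $x\to v$. □

Lemmas 4.1 and 4.3 and Theorem 3.1 give our first main result.

**Theorem 4.1** *Assume (A1) and (A2). Every regular point $x^0$, and hence every interior point outside a proper algebraic subset of $\Lambda$, satisfies*

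$$K(x^0)\le\rho+d+1.$$

If $\mathcal F$ is combinatorially a cube, each vertex $v\ne x^*$ has an improving edge inside the smallest face containing $v$ and $x^*$. So $\rho\le d$, and $2d+1$ iterations suffice from almost every point of a Klee–Minty cube.

The term $d$ in the theorem cannot be dropped. On the unit cube with objective $\sum_it_i$ we have $\rho=1$. A step acts on each coordinate by a nonconstant rational function, so given step sizes send only finitely many points to $x^*$. The points with $K(x^0)=K$ therefore form a set of dimension at most $K$, and $K(x^0)\ge d$ almost everywhere.

# 5 Arbitrary starting points

From a special starting point, the iterates may be confined to a set of lower dimension, such as the diagonal of a square. We show that this set is always flat.

We use the following facts about real algebraic sets [7, Sections 2.8, 3.3 and 9.5].

- A semialgebraic set has the same dimension as its Zariski closure.
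- A proper algebraic subset of an irreducible algebraic set has smaller dimension.
- An irreducible algebraic set is a manifold near each of its nonsingular points, and its singular points form a proper algebraic subset.
- An algebraic curve has an even number of half-branches at each point.

Let $G$ be a face. An irreducible algebraic set $V$ in the affine hull of $G$ is *invariant for $G$* if $V\cap G^\circ$ is Zariski dense in $V$ and

$$T_\alpha(x)\in V\quad\text{for all }x\in V\cap G^\circ\text{ and all }\alpha\in\mathbb R.$$

Since $u$ is rational on $G^\circ$, it suffices to verify this for $x$ in a subset of $V\cap G^\circ$ that is Zariski dense in $V$.

**Lemma 5.1** *Let $V$ be invariant for $\mathcal F$, and let $v$ be the top of $\mathcal F$. Then $v+t(y-v)\in V$ for all $y\in V$ and $t\in\mathbb R$.*

**Proof.** By density, we may assume that $y$ is an interior point of $\mathcal F$ and a nonsingular point of $V$. The map $(x,\alpha)\mapsto(T_\alpha(x),\alpha)$ is a local diffeomorphism of $\Lambda\times\mathbb R$ at $(y,0)$. So the solutions of $T_\alpha(x)=y$ near $(y,0)$ form an arc $(x(\alpha),\alpha)$. Near $(y,0)$ the map sends the manifold $V\times\mathbb R$ into itself, hence onto a neighbourhood of $(y,0)$ in that manifold. Therefore $x(\alpha)\in V$ for small $|\alpha|$.

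Let $\mathcal C$ be the Zariski closure of a small piece of this arc. It is an algebraic curve in $V\times\mathbb R$, and its points with $x>0$ satisfy $T_\alpha(x)=y$. For $a>0$ put

$$\mathcal C_a:=\{(x,\alpha)\in\mathcal C:\ x>0,\ 0\le\alpha\le a\}.$$

On $\mathcal C_a$ we have $y_i\le x_i+aMx_i^2$, which bounds each $x_i$ away from zero. Thus $\mathcal C_a$ is compact, and so it is homeomorphic to a finite graph. Its only point with $\alpha=0$ is $(y,0)$, which has degree one. Its points with $0<\alpha<a$ have even degree. A finite graph cannot have exactly one vertex of odd degree, so $\mathcal C_a$ has a point with $\alpha=a$.

Hence for each $a>0$ there is an interior point $x\in V$ with $T_a(x)=y$. By (2) and (3), $\|h\|^2=O(1/a)$ and

$$c^T(v-x)=v^Ts-e^Th\le\frac1a\sum_i\frac{v_i}{y_i}+\sqrt n\,\|h\|.$$

So $x\to v$ as $a\to\infty$. By invariance $x+t(y-x)\in V$, and the claim follows in the limit. □

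**Theorem 5.1** *Every set $V$ that is invariant for a face $G$ is an affine subspace. It contains the maximizer and the minimizer of $c^Tx$ on $G$.*

**Proof.** We use induction on $\dim G$, the case of a vertex being trivial. Passing to the LP problem of the face, we may take $G=\mathcal F$. Lemma 5.1 with $t=0$ shows that $V$ contains the top $v$. Invariance is unchanged when $c$ is replaced by $-c$, so $x^*\in V$ as well.

Let $Z$ be the Euclidean closure of $V\cap\mathcal F^\circ$. For a proper face $G'$, put $Y:=Z\cap(G')^\circ$. We claim that each irreducible component $W$ of the Zariski closure of $Y$ is invariant for $G'$.

By Lemma 2.1, for all sufficiently small $|\alpha|$ the map $T_\alpha$ sends $\mathcal F$ into itself and preserves supports. It then maps $Z$ into $Z$ and $Y$ into $Y$. The points of $Y\cap W$ that lie on no other component are Zariski dense in $W$. For such a point $x$, the set $\{T_\alpha(x):\alpha\in\mathbb R\}$ lies in the Zariski closure of $Y$. Being irreducible, it lies in a single component, which must be $W$. This proves the claim.

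By induction each such $W$ is an affine subspace. Since $W\subseteq V$, Lemma 5.1 shows that $V$ contains the affine hull of $W\cup\{v\}$.

Now let $y\in V\cap\mathcal F^\circ$. The ray from $v$ through $y$ lies in $V$, and it leaves $\mathcal F$ at a point of $Z$ that belongs to a proper face. So $y$ lies in one of the finitely many affine hulls just described. By density and irreducibility, $V$ equals one of them. □

Kalai [11], by the method of Kalai and Kleitman [13], proved that a polyhedron of dimension $d$ with at most $n$ facets has monotone diameter at most $2n^{1+\log_2d}$ for any generic objective; see [28, Theorem 3.10]. The bound applies under (A2), since a small perturbation of $c$ preserves the orientation of the edges.

**Theorem 5.2** *Assume (A1) and (A2), and let $x^0$ be any interior point. There is an affine subspace $\Lambda'\subseteq\Lambda$ through $x^0$ and $x^*$ such that the polytope $\mathcal F':=\mathcal F\cap\Lambda'$ satisfies (A2), all its vertices are vertices of $\mathcal F$, and*

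$$K(x^0)\le\rho(\mathcal F',c)+2d+1\le 2n^{1+\log_2d}+2d+1.$$

**Proof.** Let $V_k$ be the Zariski closure of $\mathcal X_k$. The set $\mathcal X_k$ is the image of a nonempty open subset of $\mathbb R^k$ under a rational map, so $V_k$ is irreducible. Letting the last step size tend to zero shows that $V_k\subseteq V_{k+1}$. Hence $V_k=V_{k+1}$ for some $k\le d$.

For $x\in\mathcal X_k$, the line $\{T_\alpha(x):\alpha\in\mathbb R\}$ has a segment in $\mathcal X_{k+1}$, and so it lies in $V_k$. Thus $V_k$ is invariant for $\mathcal F$. By Theorem 5.1, $\Lambda':=V_k$ is an affine subspace containing $x^0$ and $x^*$.

Add the equations of $\Lambda'$ to $(P)$. At a positive point $x\in\Lambda'$, the vector $u(x)$ is parallel to $\Lambda'$. It therefore also solves the minimization problem that defines the affine-scaling direction of the restricted problem. By continuity, the two directions agree on all of $\mathcal F'$. If the objective is constant on a face of $\mathcal F'$, then $u$ vanishes on that face, so the face is a vertex of $\mathcal F$. This proves the assertions about $\mathcal F'$.

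Since $\mathcal X_k$ is Zariski dense in $\Lambda'$, Lemma 4.3 shows that it contains a regular point of the restricted problem. Theorem 4.1, applied from that point, gives the first inequality. The polytope $\mathcal F'$ has dimension at most $d$ and at most $n$ facets, which gives the second. □

The monotone diameter of a $0/1$-polytope is at most its dimension, by Naddef's argument [18] (see [5]). If $\mathcal F$ is a $0/1$-polytope, so is $\mathcal F'$. Thus, for such problems satisfying (A1) and (A2), assignment problems among them, $K(x^0)\le3d+1$ for every interior point.

# 6 A lower bound for all step sizes

We now show that the algorithm cannot do better than block pivots. We use these constants:

- $\mu$, the smallest positive entry of a vertex;
- $R:=\max\{e^Tx:x\in\mathcal F\}$;
- $\Delta$, the difference between the largest and the smallest value of $c^Tx$ on $\mathcal F$;
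- $\gamma$, one third of the smallest positive difference between the objective values of two vertices.

Put

$$\theta_0:=\frac{\mu\gamma}{2n\Delta},\qquad\Theta:=1+\frac{4MR^2\Delta}{\theta_0\gamma^2},\qquad\theta_p:=\theta_0\Theta^{-p}.$$

Since $3\gamma\le\Delta$ and $\mu\le R$, we have $\theta_0\le R/(6n)$ and $\Theta\ge1+3MR/\gamma$.

For $x\in\mathcal F$ and $0<\theta\le\theta_0$, define the face

$$F(x,\theta):=\{z\in\mathcal F:\ z_i=0\text{ whenever }x_i<\theta\}.$$

A vertex is *present* at $x$ if it belongs to $F(x,\theta_0)$.

**Lemma 6.1** *The face $F(x,\theta)$ is nonempty. If its top $z$ satisfies $c^Tx>c^Tz-\gamma$, then $z$ is present at $x$. If $c^T(x-x^*)\le\gamma$, then $x^*$ is present at $x$.*

**Proof.** Write $x$ as a convex combination of at most $n$ vertices. A vertex of weight at least $\theta/\mu$ lies in $F(x,\theta)$. So the vertices outside $F(x,\theta)$ have total weight at most $n\theta/\mu\le\gamma/(2\Delta)\le1/6$, and the face is nonempty.

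Let $\lambda$ be the total weight of the vertices of $F(x,\theta)$ other than $z$. Then $c^Tx\le c^Tz-3\gamma\lambda+\gamma/2$, so $\lambda<1/2$. Thus $z$ has weight more than $1/3\ge\theta_0/\mu$ and is present. In the last case, $x^*$ has weight at least $2/3$. □

Fix a run, and write $s^l:=s(x^l)$ and $h^l:=X_ls^l$. Let $z\in\mathcal F$ satisfy $c^Tz\ge c^Tx^l+\gamma$. From (2) and $|e^Th^l|\le\gamma/2+n\|h^l\|^2/(2\gamma)$ we get

$$\alpha_lz^Ts^l\ge\frac\gamma2\alpha_l-\frac n{2\gamma}c^T(x^l-x^{l+1}).\tag{4}$$

We shall also use that $n\Delta/(2\gamma)=\mu/(4\theta_0)\le R/(4\theta)$ for $\theta\le\theta_0$.

The next lemma says that a run which is well inside a face has been well inside it ever since it passed the top of that face.

**Lemma 6.2** *Let $\theta\le\theta_0$, and let $z$ be the top of $F(x^k,\theta)$. If $j\le k$ and $c^Tx^j\le c^Tz-\gamma$, then $F(x^k,\theta)\subseteq F(x^j,\theta/\Theta)$.*

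**Proof.** Put $t:=\alpha_j+\dots+\alpha_{k-1}$. Summing (3) over the iterations gives

$$\frac1{x_i^k}-\frac1{x_i^j}\ge\sum_{l=j}^{k-1}\alpha_ls_i^l.\tag{5}$$

Multiply by $z_i$, sum over $i$, and apply (4):

$$\frac R\theta\ge\sum_i\frac{z_i}{x_i^k}\ge\frac\gamma2t-\frac R{4\theta}.$$

Hence $t\le3R/(\gamma\theta)$. If $x_i^k\ge\theta$, then (5) yields $1/x_i^j\le1/\theta+Mt\le\Theta/\theta$. □

**Lemma 6.3** *Let $\theta\le\theta_0$ and $j\ge1$. Either $F(x^j,\theta)\subseteq F(x^{j-1},\theta/\Theta)$, or some vertex present at $x^{j-1}$ is the top of a face containing $F(x^j,\theta)$.*

**Proof.** Write $x,y,\alpha,s,h$ for $x^{j-1},x^j,\alpha_{j-1},s^{j-1},h^{j-1}$. If $\alpha\le(\Theta-1)/(M\theta)$, then (3) gives $1/x_i\le1/y_i+(\Theta-1)/\theta$, and the first alternative holds.

Suppose that $\alpha>(\Theta-1)/(M\theta)$. By (2),

$$\|h\|^2\le\frac\Delta\alpha\le\frac{\theta_0^2\gamma^2}{4R^2}.$$

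Let $v$ be any vertex present at $x$. Then

$$|c^T(v-x)|=|(X^{-1}v-e)^Th|\le\frac{2R}{\theta_0}\|h\|\le\gamma.$$

Let $z$ be the top of the smallest face containing $v$ and $F(y,\theta)$. Suppose that $z\ne v$. Then $c^Tz\ge c^Tv+3\gamma\ge c^Tx+\gamma$, so (4) applies. Every $i\in\operatorname{supp}z$ has $x_i\ge\theta$ or $y_i\ge\theta$, so $\alpha s_i\le1/\theta$ by (3). Therefore

$$\frac R\theta\ge\alpha z^Ts\ge\frac\gamma2\alpha-\frac R{4\theta}.$$

This gives $\alpha\le3R/(\gamma\theta)\le(\Theta-1)/(M\theta)$, a contradiction. So $z=v$. □

**Theorem 6.1** *Assume (A1) and (A2). Let $v^0$ be a vertex, and let $x^0$ be an interior point with $x_i^0<\theta_{2d+1}$ for all $i\notin\operatorname{supp}v^0$. Every run from $x^0$ with $c^T(x^K-x^*)\le\gamma$ has*

$$K\ge\rho(v^0).$$

**Proof.** We claim that if a vertex $w$ is present at $x^k$, then one of the following holds:

(a) $w=v^0$;

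(b) for some $j<k$, a vertex present at $x^j$ is the top of a face containing $w$.

The vertex in (b) either equals $w$ or leads to $w$ by one block pivot. So the claim implies, by induction on $k$, that every vertex present at $x^k$ can be reached from $v^0$ by at most $k$ block pivots. Since $x^*$ is present at $x^K$ by Lemma 6.1, the theorem follows.

Suppose that (b) fails. We construct indices $k=k_0>k_1>\cdots$ such that the faces $F_p:=F(x^{k_p},\theta_{2p})$ contain $w$ and increase strictly. In particular, $p\le d$ throughout.

Given $k_p$, let $z$ be the top of $F_p$. Let $j\le k_p$ be the smallest index such that $j=k_p$ or $c^Tx^j\le c^Tz-\gamma$. By Lemma 6.2, or trivially if $j=k_p$,

$$F_p\subseteq F(x^j,\theta_{2p+1}).$$

If $j=0$, the face on the right is $\{v^0\}$ by the choice of $x^0$, and (a) holds.

If $j\ge1$, put $k_{p+1}:=j-1$. As (b) fails, Lemma 6.3 gives $F_p\subseteq F_{p+1}$. The minimality of $j$ gives $c^Tx^{j-1}>c^Tz-\gamma$. If $F_{p+1}$ were equal to $F_p$, then $z$ would be present at $x^{j-1}$ by Lemma 6.1, and (b) would hold. So $F_{p+1}$ is strictly larger.

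The construction must stop, and it can stop only with $j=0$. □

Taking $v^0$ with $\rho(v^0)=\rho$, we see that the worst case of $K(x^0)$ over the regular points lies between $\rho$ and $\rho+d+1$. For example, a polygon with $n$ edges whose top is adjacent to $x^*$ has $\rho=n-2$. So about $n$ iterations can be necessary even in the plane.

# 7 Schemes for choosing the step sizes

## 7.1 Polynomially many iterations

**Theorem 7.1** *Over the class of problems satisfying (A1) and (A2), the following are equivalent.*

*(i) There is a polynomial $p$ such that, for every problem, every interior point $x^0$ and every $\epsilon>0$, some run from $x^0$ reaches accuracy $\epsilon$ in at most $p(n)$ iterations.*

*(ii) The number $\rho(\mathcal F,c)$ is bounded by a polynomial in $n$.*

*For rational data, the equivalence also holds if $n$ is replaced by the encoding length of $(A,b,c,x^0,\epsilon)$ in (i), and by that of $(A,b,c)$ in (ii). If either version of (i) fails, then the monotone polynomial Hirsch conjecture is false.*

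**Proof.** Theorem 5.2 shows that (ii) implies (i). The restricted problem there has $n$ variables. Its subspace $\Lambda'$ is spanned by vertices of $\mathcal F$, so for rational data it has a description of polynomial size.

Theorem 6.1 with $\epsilon:=\gamma$ shows that (i) implies (ii). For rational data, Cramer's rule bounds the logarithms of $\mu$, $R$, $\Delta$, $\gamma$ and $M$ polynomially in absolute value. The same then holds for $\log\theta_{2d+1}$. So we can take $x^0:=v^0+\delta(\bar x-v^0)$, where the interior point $\bar x$ and the number $\delta>0$ have polynomial size.

The last statement holds because $\rho$ is at most the monotone diameter. □

## 7.2 Explicit step sizes

Suppose now that every vertex has exactly $m$ positive entries and that $x^0$ is regular. Extend $z^0,\dots,z^d$ by any path of improving edges $z^d,z^{d+1},\dots,z^K=x^*$.

For $k<K$, let $i_k$ be the unique index with $z^k_{i_k}>0=z^{k+1}_{i_k}$. When $z_j^k=0$, let $t(j,k)$ be the first $t\ge k$ with $z_j^{t+1}>0$, and put $t(j,k):=K$ if there is none. For a parameter $\theta>0$, choose

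$$\alpha_k:=\frac{x^k_{i_k}-\theta^{\,3^{t(i_k,k+1)}}}{u_{i_k}(x^k)}.\tag{6}$$

Thus each blocking variable is left at a value that records when it is next needed.

**Theorem 7.2** *Under (A1), (A2) and the assumptions of this subsection, the step sizes (6) define a run for all sufficiently small $\theta>0$, and $x^k\to z^k$ for each $k$ as $\theta\to0$.*

**Proof.** We show by induction that $x^k\to z^k$, and that $x_j^k/\theta^{3^{t(j,k)}}\to1$ whenever $z_j^k=0$. For the new zero $j=i_k$ of $z^{k+1}$, the second assertion holds by (6). For an index $j$ that is zero in both $z^k$ and $z^{k+1}$, we have

$$x_j^{k+1}/x_j^k=1-\alpha_kx_j^ks_j(x^k),$$

so it suffices to show that $\alpha_kx_j^k\to0$.

If $k<d$, Lemma 2.1 gives $\alpha_k\to\bar\alpha_k>0$, and both assertions follow.

Let $k\ge d$, and let $l$ be the entering variable. By nondegeneracy, $s(x^k)$ tends to the vector of reduced costs at $z^k$, whose $l$th entry is negative. We have $x_l^k\sim\theta^{3^k}$, while the other nonbasic variables are $O(\theta^{3^{k+1}})$. A vector of $\mathcal N(A)$ is determined by its nonbasic entries. So, by (1), $-u(x^k)/(x_l^k)^2$ tends to a positive multiple of $z^{k+1}-z^k$. By (6), $\alpha_k(x_l^k)^2$ has a positive limit and $x^{k+1}\to z^{k+1}$. For the other nonbasic variables,

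$$\alpha_kx_j^k=O(\theta^{3^{k+1}-2\cdot3^k})\to0.\qquad□$$

For rational input $(A,b,c,x^0,\epsilon)$ of encoding length $\ell$, a suitable $\theta$ is found by repeated squaring. The step sizes, the iterates and the final gap are computed from $\theta$ by $N$ arithmetic operations, where $N$ is polynomial in $n$ and $K$. So they are quotients of integer polynomials in $\theta$ whose coefficients have $2^{O(N)}\ell$ bits. By Cauchy's bound on roots, all the required inequalities hold at $\theta=2^{-2^r}$ for some $r=O(N+\log\ell)$.

Consequently, for nondegenerate problems and regular starting points, any pivot rule yields a step size scheme with a polynomial overhead in arithmetic operations. Orlin's rule [19] gives a polynomial scheme for minimum cost flow problems. Kalai's randomized rule [12], restarted whenever it exceeds twice its expected bound, gives a subexponential scheme in general. These schemes look ahead along the simplex path, and their numbers can have exponential length. They are not polynomial in the bit model.

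Whether $\rho$ is polynomially bounded remains open. A positive answer would follow from the monotone polynomial Hirsch conjecture, but it may be easier to obtain, since one block pivot can cross a face of high dimension. It would also be interesting to remove assumption (A2), and to decide whether short runs exist with step sizes of polynomial bit length.
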